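# Randomized versus Deterministic Methods for Smooth Convex Semi-Infinite Programming: Sharp Dimension-Free Exponents for Pointwise Evaluations

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how many pointwise evaluations of the constraint function are needed to solve a smooth convex semi-infinite program (SIP) to accuracy $\varepsilon$. The variable lies in a Euclidean ball of arbitrary dimension, and the index set is $[0,1]^m$. No concavity in the index and no constraint qualification is assumed. For data with jointly Lipschitz gradients, the worst-case count for deterministic methods is $\varepsilon^{-(m+1)/2}$. For randomized methods it is $\varepsilon^{-3/4}$ if $m=1$ and $\varepsilon^{-m/2}$ if $m\ge2$. The randomized bound is attained by a multiplier algorithm which samples constraints from adaptive probability measures and, with high probability, returns a point that is $\varepsilon$-feasible at every index. We also find the sharp exponents for every Hölder order $p\in(0,2]$ in the index. Only evaluations are counted, not the work spent on explicit convex subproblems.

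## 1. Introduction

Let $B$ be the closed unit ball of $\mathbb R^n$ and let $\Omega=[0,1]^m$. The problem studied here is

$$v=\min\{f(x)\mid x\in B,\ g(x,s)\le0\ \text{ for all } s\in\Omega\}.\tag{1.1}$$

Fix $p\in(0,2]$. We assume that (1.1) is feasible and that the following conditions hold.

**(A1)** The functions $f$ and $g(\cdot,s)$ are convex on $\mathbb R^n$ and have 1-Lipschitz gradients. On $B$, their absolute values and gradient norms are at most 1.

**(A2)** For $x\in B$ and $s,s'\in\Omega$, we have $|g(x,s)-g(x,s')|\le|s-s'|^p$ if $p\le1$, and $|\nabla_sg(x,s)-\nabla_sg(x,s')|\le|s-s'|^{p-1}$ if $p>1$.

Other constants are covered by scaling, and so is a problem on $\mathbb R^n$ with a known bound on the norm of some solution. Jointly Lipschitz gradients give $p=2$.

A point $x\in B$ is an *$\varepsilon$-solution* if $f(x)\le v+\varepsilon$ and $g(x,s)\le\varepsilon$ for all $s\in\Omega$. One *evaluation* at $(x,s)\in B\times\Omega$ returns $f$, $\nabla f$, $g$ and $\nabla_xg$ there, and also $\nabla_sg$ if $p>1$. Let $Q_{\rm det}(\varepsilon)$ be the least number of evaluations with which, for every $n$, a deterministic method finds an $\varepsilon$-solution of every such problem. Define $Q_{\rm ran}(\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$.

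The expensive part of SIP is the search for violated constraints over $\Omega$ (see [1, 2]). Liu and Wang [3] avoid this search by integrating a smoothed violation against a probability measure on $\Omega$. They prove that accumulation points of their augmented Lagrangian algorithm are optimal. Their analysis allows nonconvex data, but it takes the integrals and approximate global minimizers as given. It therefore does not tell whether using a measure saves any work. We answer this question for the class (A1)–(A2).

Existing complexity results mostly put the search over $\Omega$ into an assumption. Yao, Lin, and Yang [4] require concavity in $s$, while [5, 6] use approximate maximization over $\Omega$ or a sampling subroutine at every iteration. A fully counted bound comes from discretization. With $a=m/p$, a grid of $N\asymp\varepsilon^{-a}$ points suffices, and accelerated methods [7, 8] then need about $N\varepsilon^{-1/2}$ evaluations. This is the best earlier bound known to us for our class. The methods of [9, 10] improve on earlier bounds for less smooth functions and have leading term $N\varepsilon^{-2/3}$. Moreover, Carmon et al. [9] proved that minimizing the maximum of $N$ unrelated smooth convex functions needs order $N\varepsilon^{-1/3}$ evaluations, even with randomization.

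We prove that, up to powers of $\log(1/\varepsilon)$,

$$Q_{\rm det}(\varepsilon)\asymp\varepsilon^{-a-1/2},\qquad Q_{\rm ran}(\varepsilon)\asymp\varepsilon^{-b},\qquad b=\max\Big\{a,\frac{1+a}2\Big\}.\tag{1.2}$$

The upper bounds hold for all $n$. The lower bounds use dimensions $n$ polynomial in $1/\varepsilon$.

Table 1: Exponent of $1/\varepsilon$ for $p=2$.

| | $m=1$ | $m\ge2$ |
|---|---|---|
| Grid with an accelerated method [7, 8] | $1$ | $m/2+1/2$ |
| Lower bound for $N$ unrelated functions [9] | $5/6$ | $m/2+1/3$ |
| Deterministic SIP, sharp (this paper) | $1$ | $m/2+1/2$ |
| Randomized SIP, sharp (this paper) | $3/4$ | $m/2$ |

Thus no deterministic exchange, adaptive discretization or quadrature scheme improves the worst-case exponent of a uniform grid. Sampling improves it for every $m$ and $p$, and it also goes below the barrier for unrelated constraints. The two rates, $N\varepsilon^{-1/2}$ and $N+\sqrt{N/\varepsilon}$, are those of minimizing an *average* of $N$ smooth convex functions [11]. In this sense, enforcing all constraints costs the same as minimizing an $N$-point quadrature.

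Several ingredients come from earlier work. We use exponential multipliers [12], the modified barrier [13], and acceleration by contraction [8, 14]. Reweighting violated constraints goes back to Clarkson [15], and its combination with mistake bounds and averaging appears in [16]. Visiting fine grids rarely is the principle of multilevel Monte Carlo [17]. Lemma 3.1(ii) adapts the ascent estimate of dual coordinate methods [18]. The lower bounds use the hidden directions, smoothing and resisting oracles of [11, 19–21]. Their additional difficulty is that neighboring constraints in our examples may differ by only $O(\varepsilon)$.

Section 2 describes the algorithm, and Section 3 proves the upper bounds. Section 4 constructs the examples that give the lower bounds.

## 2. Randomized Multiplier Algorithm

The letter $C$ denotes constants depending only on $m$ and $p$, and $\varepsilon$ is small in terms of $m$ and $p$.

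We treat one objective level $t\in[-1,1]$ at a time. Add an index $*$ with $g(x,*)=f(x)-t$, and put $\Omega^*=\Omega\cup\{*\}$.

For $0<r\le2$, divide $\Omega$ into cubes of side $1/\lceil\sqrt m\,r^{-1/p}\rceil$. Let $\Omega_r$ consist of their vertices and $*$. Let $S_r(s)$ be the vertex set of a cube containing $s$, with $S_r(*)=\{*\}$. Then

$$r^{-a}\le|\Omega_r|\le Cr^{-a},\qquad g(x,s)\le\max_{s'\in S_r(s)}g(x,s')+r\quad(x\in B).\tag{2.1}$$

For $p\le1$ the last inequality is immediate. For $p>1$, choose a vertex $s'$ with $\langle\nabla_sg(x,s),s'-s\rangle\ge0$ and apply (A2).

The parameters are

$$\begin{gathered}\Lambda=\log(40/\varepsilon),\quad N=|\Omega_\varepsilon|,\quad \alpha=\min\{1,\varepsilon^{(1-a)/2}\},\quad \Delta=\varepsilon^{1-a}/\alpha,\\ \omega=36\Lambda\Delta,\quad K=\lceil\Lambda/\alpha\rceil,\quad I=\lceil C_1\Lambda^3N\rceil,\end{gathered}\tag{2.2}$$

where $C_1=C_1(m,p)\ge64$ is sufficiently large. Note that $\Delta\ge\alpha\ge\sqrt\varepsilon$, and $\Delta=\alpha$ if $a<1$.

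We use the tolerances $r_\ell=2^\ell\varepsilon/(8\alpha)$, $\ell=0,1,\dots$. The last one, $\bar r$, is the first that is at least $\sqrt\varepsilon$ if $a<1$, or at least 1 if $a\ge1$. Let $\mathcal J$ be the set of pairs $j=(\ell,s)$ with $s\in\Omega_{r_\ell}$. For such a pair, write $r_j=r_\ell$ and $h_j=g(\cdot,s)$. There are at most $C\Lambda$ tolerances, and each satisfies $r_\ell^{1-a}\le C\Delta$. Hence

$$|\mathcal J|\le CN,\qquad W:=\sum_{j\in\mathcal J}r_j\le C\Lambda\Delta,\qquad \Gamma:=(W+\omega)\Lambda\le C\Lambda^2\Delta.\tag{2.3}$$

At iteration $k$ we have a point $x_k\in B$ and a center $y_k\in B$. The multiplier is the probability measure on $\Omega_\varepsilon$ given by

$$\mu_k(s)\ \propto\ \exp\Big(\frac{(1-\alpha)g(x_k,s)}{\Lambda\varepsilon}\Big).\tag{2.4}$$

For $s\in\Omega_\varepsilon$, define the contracted constraint

$$h_s(z)=\frac{g((1-\alpha)x_k+\alpha z,s)-(1-\alpha)g(x_k,s)}{\varepsilon}.\tag{2.5}$$

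It is convex, and its gradient is Lipschitz with constant $\alpha^2/\varepsilon\le N$. Convexity of $g$ also gives

$$h_s(z)\le\alpha g(z,s)/\varepsilon.\tag{2.6}$$

For each $i$ in the disjoint union of $\mathcal J$ and $\Omega_\varepsilon$, we keep a *model* $c_i\le h_i$. It is the maximum of the tangent planes of $h_i$ collected so far, all taken at points of $B$. Write $c=(c_i)$. By (A1), we have $c_j\ge-4$ and $c_s\ge-6/\varepsilon$ on $B$.

For vectors $u=(u_i)\le0$, put

$$J(u)=\int\log(1-u_s)\,d\mu_k(s),\qquad H(u)=-\sum_{j\in\mathcal J}r_j\log\Big(1-\frac{u_j}{r_j}\Big)-\omega\log\Big(1+\frac{J(u)}\omega\Big).\tag{2.7}$$

The function $H$ is smooth, convex and increasing in each coordinate near the nonpositive orthant. Given $u^0\le0$, the same is true of

$$\widetilde H(u)=\tfrac12\big[H(u)+H(u^0)+\langle\nabla H(u^0),u-u^0\rangle\big]\le H(u).\tag{2.8}$$

For $G=H$ or $G=\widetilde H$, the subproblem is

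$$\mathcal P(G):\qquad\min\big\{\tfrac12|z-y_k|^2+G(c(z))\ \big|\ z\in B,\ c(z)\le0\big\}.\tag{2.9}$$

It is strongly convex, and solving it requires no evaluations. The bounds on the models show that

$$-\Gamma\le H(c(z))\le0\quad\text{on its feasible set}.\tag{2.10}$$

**Algorithm 2.1.** Start from $x_0=y_0=0$ and $k=0$.

*Step 1.* Evaluate $g(x_k,\cdot)$ on $\Omega_\varepsilon$ and form (2.4) and (2.5). Reset each model $c_i$ to the tangent of $h_i$ at $y_k$.

*Step 2.* Let $z^0$ and $V^0$ be the solution and value of $\mathcal P(H)$. Form $\widetilde H$ with $u^0=c(z^0)$, and run Procedure 2.2. If it is interrupted, keep all tangents and repeat Step 2.

*Step 3.* If the procedure returns $\hat z$, set $x_{k+1}=(1-\alpha)x_k+\alpha\hat z$ and $y_{k+1}=z^0$, and increase $k$. Return $x_K$ if $k=K$, and otherwise go to Step 1.

The algorithm stops and *rejects* $t$ if a subproblem is infeasible, or if the total number of interruptions exceeds $(\frac12+K\Gamma)/\Delta$.

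**Procedure 2.2.** Here $z$ always denotes the solution of $\mathcal P(\widetilde H)$, recomputed after each batch of new tangents. The procedure is *interrupted* as soon as the value of this subproblem is at least $V^0+\Delta$.

Set $\lambda_j=r_j$ for $j\in\mathcal J$ and $w=z^0$. Add the tangents at $z^0$ to all models. Then perform the following steps for $\tau=1,\dots,I$.

*Step 1.* While $|z-w|^2>\bar r$, set $w=z$ and add the tangents at $w$ to all models $c_j$ with $r_j=\bar r$.

*Step 2.* Set $z_\tau=z$. Draw $j\in\mathcal J$ with probability proportional to $\lambda_j$. Draw $s\in\Omega_\varepsilon$ with probability $\pi_s=\frac12(\mu_k(s)+1/N)$.

*Step 3.* Add the tangent of $h_s$ at $z_\tau$ to $c_s$. If $h_j(z_\tau)>r_j$, also add the tangent of $h_j$ at $z_\tau$ to $c_j$, and increase $\lambda_j$ by $r_j$.

If all these steps end without interruption, return $\hat z=I^{-1}\sum_\tau z_\tau$.

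The two draws serve different purposes. The first gives a rough bound on $h_s(\hat z)$ for every $s$. The second gives a much finer bound on an integral with respect to $\mu_k$. Together they control the growth of the exponential multiplier.

## 3. Convergence Properties

Four lemmas lead to the main theorem. Write $D_G(u',u)=G(u')-G(u)-\langle\nabla G(u),u'-u\rangle\ge0$.

**Lemma 3.1.** *Let $z$ solve $\mathcal P(G)$ with value $V$, and let $\nu=\nabla G(c(z))$. Add any number of tangents, obtaining models $c^+$ and objective $F^+$. Let $z'$ be feasible for the new subproblem.*

*(i) We have $F^+(z')\ge V+\frac12|z'-z|^2+D_G(c^+(z'),c(z))$.*

*(ii) Suppose that the tangent of $h_i$ at $z$ was added and that $\nabla h_i$ is $\beta$-Lipschitz. If $0\le\theta\le\min\{\nu_i,1/(2\beta)\}$, then*

$$F^+(z')\ge V+\tfrac\theta2\big(h_i(z)-c_i(z)\big).$$

*Proof.* The objective has the same directional derivatives at $z$ as the convex function $\frac12|\cdot-y_k|^2+\sum_i\nu_ic_i$. Thus optimality of $z$ is equivalent to the existence of $\xi_i\in\partial c_i(z)$ such that

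$$\Big\langle z-y_k+\sum_i\nu_i\xi_i,\ z'-z\Big\rangle\ge0\quad\text{for all feasible }z'.\tag{3.1}$$

Put $l_i=c_i(z)+\langle\xi_i,\cdot-z\rangle$, so that $l_i\le c_i\le c_i^+\le h_i$ on $\mathbb R^n$. Adding tangents shrinks the feasible set. Expanding the square and using (3.1) gives

$$F^+(z')\ge V+\tfrac12|z'-z|^2+D_G(c^+(z'),c(z))+\sum_i\nu_i(c_i^+-l_i)(z').$$

All terms of the sum are nonnegative, which proves (i).

For (ii), let $e=h_i(z)-c_i(z)$ and $\zeta=\nabla h_i(z)-\xi_i$. The function $h_i-l_i$ is nonnegative and has a $\beta$-Lipschitz gradient, so $|\zeta|^2\le2\beta e$. Therefore

$$F^+(z')-V\ge\tfrac12|z'-z|^2+\theta\big(e+\langle\zeta,z'-z\rangle\big)\ge\theta e-\theta^2\beta e\ge\theta e/2.\qquad\square$$

The functions $H$ and $\widetilde H$ have the same value and gradient at $u^0$. By (3.1), when the procedure starts, $z^0$ also solves $\mathcal P(\widetilde H)$, with value $V^0$.

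**Lemma 3.2.** *Algorithm 2.1 never rejects a level $t\ge v$. For every $t$, it calls the procedure at most $C\Lambda^3/\alpha$ times and makes at most $C\Lambda^6\varepsilon^{-b}$ evaluations.*

*Proof.* Let $t\ge v$ and let $x^*$ solve (1.1). By (2.6), $x^*$ is feasible for every subproblem.

Since $\widetilde H\le H$, each interruption raises the value of $\mathcal P(H)$ by at least $\Delta$. After $n_k$ interruptions in iteration $k$, let $z^0$ and $V^0$ be its current solution and value. Then (2.10) and Lemma 3.1(i) give

$$n_k\Delta-\Gamma\le V^0\le\tfrac12|x^*-y_k|^2-\tfrac12|x^*-z^0|^2.$$

A finished iteration has $y_{k+1}=z^0$. Summing over the finished iterations and the current one yields $\Delta\sum_kn_k\le\frac12+K\Gamma$. Hence $t$ is not rejected.

For arbitrary $t$, the bound on the number of calls follows from the rejection rule and (2.3).

Within one call, successive points $w$ have squared distance greater than $\bar r$. By Lemma 3.1(i), the value rises by more than $\bar r/2$ between them. So Step 1 of the procedure costs at most $C\Delta\bar r^{-1-a}\le CN$ evaluations in total. Initializations cost at most $CN$, and the draws cost at most $2I$. Finally, $N/\alpha\le C\varepsilon^{-b}$. $\square$

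In the next two lemmas, probabilities are conditional on the history before one call of the procedure.

**Lemma 3.3.** *Outside an event of probability at most $C\varepsilon^3$, if the procedure returns $\hat z$, then*

$$g(\hat z,s)\le\frac{\varepsilon}{2\alpha}\quad\text{for all }s\in\Omega^*.\tag{3.2}$$

*Proof.* Call $j$ *violated* at time $\tau$ if $h_j(z_\tau)>r_j$. Suppose a violated $j$ is drawn, and write $u_j=c_j(z_\tau)\le0$ for the model value before the update. By (2.7) and (2.8),

$$\nu_j\ge\theta:=\frac{r_j}{2(r_j-u_j)},\qquad\theta\le\tfrac12.$$

Lemma 3.1(ii) shows that the subproblem value rises by at least $r_j/4$. Until an interruption occurs, we therefore have

$$\sum_j\lambda_j\le Z:=W+4\Delta\le C\Lambda\Delta.$$

Fix $j$. Let $b_j$ count the times so far at which $j$ was violated, whether or not it was drawn. Consider

$$Y_j=\frac{r_j}{\lambda_j}\exp\Big(\frac{r_jb_j}{2Z}\Big),$$

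stopped when the procedure ends. It starts at 1 and changes only when $j$ is violated. At such a time $j$ is drawn with probability at least $\lambda_j/Z$. Since $\lambda_j\ge r_j$, the expected factor by which $Y_j$ changes is at most

$$e^{r_j/(2Z)}\Big(1-\frac{\lambda_j}{Z}\cdot\frac{r_j}{\lambda_j+r_j}\Big)\le e^{r_j/(2Z)}\Big(1-\frac{r_j}{2Z}\Big)\le1.$$

Thus $Y_j$ is a supermartingale. By Markov's inequality and (2.3), outside an event of probability $C\varepsilon^3$, every final $Y_j$ is at most $\varepsilon^{-a-3}$. If the procedure returns, this gives

$$r_jb_j\le2Z\log\big(Z\varepsilon^{-a-3}/r_0\big)\le C\Lambda^2\Delta\qquad(j\in\mathcal J).\tag{3.3}$$

No pair with tolerance $\bar r$ is ever violated. Indeed, its tangent at $w$ is nonpositive at $z_\tau$, so $h_j(z_\tau)\le\frac12|z_\tau-w|^2\le\bar r/2$.

Given $s$ and $\tau$, take the smallest $\ell$ for which no pair $(\ell,s')$ with $s'\in S_{r_\ell}(s)$ is violated. By (2.1), $g(z_\tau,s)\le2r_\ell=2r_0+2\sum_{\ell'<\ell}r_{\ell'}$. Consequently,

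$$g(z_\tau,s)\le2r_0+2\sum_\ell\ \sum_{s'\in S_{r_\ell}(s)}r_\ell\,\mathbf 1\{(\ell,s')\text{ is violated at time }\tau\}.$$

The double sum has at most $C\Lambda$ terms. Averaging over $\tau$ and using convexity and (3.3), we get

$$g(\hat z,s)\le\frac{\varepsilon}{4\alpha}+\frac{C\Lambda^3\Delta}{I},$$

where $C$ does not depend on $C_1$. Since $\Delta/N\le\varepsilon/\alpha$, a sufficiently large $C_1$ gives (3.2). $\square$

**Lemma 3.4.** *Outside an event of probability at most $C\varepsilon^3$, if the procedure returns $\hat z$, then $h_s(\hat z)\le\frac12$ for all $s\in\Omega_\varepsilon$, and*

$$-\int\log\big(1-h_s(\hat z)\big)\,d\mu_k(s)\le\omega.\tag{3.4}$$

*Proof.* The first claim follows from (2.6) and Lemma 3.3.

Let $u^\tau=c(z_\tau)$ be the vector of model values just before the draws at time $\tau$, and let $e_s^\tau=h_s(z_\tau)-u_s^\tau\ge0$. Denote averages over $\tau$ by $\bar u$ and $\bar e_s$. Put

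$$\sigma_s=1-u_s^0,\qquad\bar\sigma_s=1-\bar u_s,\qquad\rho=\frac{\omega}{\omega+J(u^0)}\le1.$$

Then $\sigma_s,\bar\sigma_s\in[1,7/\varepsilon]$ and $\partial_sH(u^0)=\rho\mu_k(s)/\sigma_s$.

*Part 1: the model errors are small.* Set

$$\theta_s=\frac{\rho}{2\sigma_s}\min\Big\{\mu_k(s),\frac1N\Big\}.$$

By (2.8), $\theta_s\le\min\{\partial_s\widetilde H(u^\tau),1/(2N)\}$. If $s$ is drawn at time $\tau$, Lemma 3.1(ii) shows that the value rises by at least $R_\tau=\theta_se_s^\tau/2$. So $\sum_\tau R_\tau<\Delta$ when the procedure returns.

The model $c_s$ contains the tangent at $z^0$, and Lemma 3.1(i) gives $\frac12|z_\tau-z^0|^2<\Delta$. Hence $e_s^\tau\le N\Delta$ and $0\le R_\tau\le\Delta$. Write $\mathbb E_\tau$ for expectation given the history before the draws at time $\tau$. Since $\pi_s\ge\frac12\max\{\mu_k(s),1/N\}$,

$$\mathbb E_\tau R_\tau\ge\frac{\rho}{8N}\int\frac{e_s^\tau}{\sigma_s}\,d\mu_k.$$

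The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that

$$\exp\Big(\Delta^{-1}\sum_{\tau'\le\tau}\big(\tfrac12\mathbb E_{\tau'}R_{\tau'}-R_{\tau'}\big)\Big),$$

stopped when the procedure ends, is a supermartingale. Outside an event of probability $\varepsilon^3$, a returning call thus has $\sum_\tau\mathbb E_\tau R_\tau\le2\Delta(1+3\Lambda)\le8\Lambda\Delta$. As $I\ge64\Lambda N$, we obtain

$$\rho\int\frac{\bar e_s}{\sigma_s}\,d\mu_k\le\Delta.\tag{3.5}$$

*Part 2: the slacks are stable.* We have $D_{\widetilde H}=\frac12D_H$, so Lemma 3.1(i) gives $D_H(u^\tau,u^0)\le2\Delta$. By convexity, $D_H(\bar u,u^0)\le2\Delta$.

Let $d(x)=x-1-\log x\ge0$. Dropping the nonnegative contribution of $\mathcal J$ and computing the rest from (2.7), we find

$$\omega\,d\Big(\frac{\omega+J(\bar u)}{\omega+J(u^0)}\Big)+\rho\int d\Big(\frac{\bar\sigma_s}{\sigma_s}\Big)\,d\mu_k\le2\Delta.\tag{3.6}$$

Now $d(x)>1/6$ for $x\le1/2$, whereas $2\Delta/\omega<1/6$. Therefore

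$$\omega+J(\bar u)\ge\tfrac12\big(\omega+J(u^0)\big)=\frac{\omega}{2\rho}.\tag{3.7}$$

*Part 3: passage to the true constraints.* Convexity and the first claim give $1-h_s(\hat z)\ge\max\{\bar\sigma_s-\bar e_s,\frac12\}$. We claim that

$$\log\frac{\bar\sigma_s}{1-h_s(\hat z)}\le6\Lambda\Big[d\Big(\frac{\bar\sigma_s}{\sigma_s}\Big)+\frac{\bar e_s}{\sigma_s}\Big].\tag{3.8}$$

If $\bar\sigma_s\ge\sigma_s/2$ and $\bar e_s\le\sigma_s/4$, the left side is at most $-\log(1-\bar e_s/\bar\sigma_s)\le4\bar e_s/\sigma_s$. Otherwise the bracket is at least $1/6$, while the left side is at most $\log(14/\varepsilon)\le\Lambda$. This proves (3.8).

Integrating (3.8) and using (3.5)–(3.7) gives

$$J(\bar u)-\int\log(1-h_s(\hat z))\,d\mu_k\le\frac{18\Lambda\Delta}{\rho}=\frac{\omega}{2\rho}\le\omega+J(\bar u),$$

which is (3.4). $\square$

**Theorem 3.5.** *Let (1.1) be feasible and satisfy (A1)–(A2). For every $n$, a randomized method finds an $\varepsilon$-solution with probability at least $1-\varepsilon$, using at most*

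$$C\varepsilon^{-b}\log^{7+2b}(1/\varepsilon)$$

*evaluations.*

*Proof.* Suppose Algorithm 2.1 returns $x_K$ and none of the exceptional events of Lemmas 3.3 and 3.4 occurs. We first show that

$$g(x_K,s)\le C\Lambda^2\varepsilon\qquad(s\in\Omega^*).\tag{3.9}$$

*Case 1: $a\ge1$.* Here $\alpha=1$, so $x_K$ is the last $\hat z$, and (3.2) applies.

*Case 2: $a<1$.* For $-6/\varepsilon\le u\le\frac12$, we have

$$e^{u/\Lambda}\le1-\Lambda^{-1}\log(1-u).\tag{3.10}$$

To see this, let $q(u)=\Lambda-\log(1-u)$, which is at least 1 on this interval. The function $(1-u)q(u)$ is nonincreasing and equals $\Lambda$ at zero. Its reciprocal is $(\log q)'$. Hence $\log q(u)-u/\Lambda$ is smallest at zero, which is (3.10).

Put $E_k=N^{-1}\sum_{s\in\Omega_\varepsilon}\exp(g(x_k,s)/(\Lambda\varepsilon))$. By (2.4) and (2.5),

$$E_{k+1}=\Big(\frac1N\sum_{s}e^{(1-\alpha)g(x_k,s)/(\Lambda\varepsilon)}\Big)\int e^{h_s(\hat z)/\Lambda}\,d\mu_k.$$

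The first factor is at most $E_k^{1-\alpha}$ by Jensen's inequality. By (3.10) and (3.4), the second is at most $1+\omega/\Lambda=1+36\alpha$. Therefore

$$\log E_K\le(1-\alpha)^K\frac{2}{\Lambda\varepsilon}+36\le37.$$

It follows that $g(x_K,s)\le\Lambda\varepsilon(37+\log N)$ on $\Omega_\varepsilon$, and (2.1) gives (3.9).

Now run the algorithm at $t=1$, which is not rejected, and bisect $[-1,1]$ until the interval has length at most $\varepsilon$. A rejected level becomes the lower endpoint, and any other level becomes the upper endpoint. By Lemma 3.2, the lower endpoint never exceeds $v$. By (3.9), the point returned at the final upper endpoint is a $C\Lambda^2\varepsilon$-solution.

This takes at most $C\Lambda^7\varepsilon^{-b}$ evaluations and $C\Lambda^4/\alpha$ calls of the procedure. The failure probability is at most $C\Lambda^4\varepsilon^3/\alpha\le\varepsilon$. To finish, replace $\varepsilon$ by a small constant multiple of $\varepsilon/\log^2(1/\varepsilon)$. $\square$

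For comparison, we include the known deterministic bound. The argument is that of accelerated level methods [7, 8].

**Proposition 3.6.** *For the class (A1)–(A2), $Q_{\rm det}(\varepsilon)\le C\varepsilon^{-a-1/2}\log(1/\varepsilon)$.*

*Proof.* Fix $t$, and let $x_0=y_0=0$ and $\alpha_k=2/(k+2)$. Compute the tangents of all $g(\cdot,s)$, $s\in\Omega_\varepsilon$, at $(1-\alpha_k)x_k+\alpha_ky_k$. Let $y_{k+1}$ be the projection of $y_k$ onto the part of $B$ where these tangents are nonpositive. Set $x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_{k+1}$.

Reject $t$ if that set is empty or if $\sum_k|y_{k+1}-y_k|^2>1$. By the projection inequality, neither happens for $t\ge v$. In the absence of rejection, smoothness and convexity give

$$g(x_{k+1},s)\le(1-\alpha_k)g(x_k,s)+\tfrac12\alpha_k^2|y_{k+1}-y_k|^2\qquad(s\in\Omega_\varepsilon).$$

Multiplying by $(k+1)(k+2)$ and summing yields $g(x_k,s)\le2/(k(k+1))$. So $C\varepsilon^{-1/2}$ iterations suffice for each level. Apply (2.1), bisect on $t$, and rescale $\varepsilon$ by a constant. $\square$

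## 4. Worst-Case Examples

We now show that both exponents are sharp. All examples have $f\equiv0$. They are built by placing finitely many nearly equal functions at different locations in $\Omega$.

For small $\kappa>0$, put $q=\lfloor\kappa^{-1/p}\rfloor$ and $M=q^m\asymp\kappa^{-a}$. Divide $\Omega$ into $M$ equal cubes with centers $s_i$. Choose a smooth $\psi:\mathbb R^m\to[0,1]$ with compact support in $(-\frac12,\frac12)^m$ and $\psi(0)=1$.

**Lemma 4.1.** *Let $P,P_1,\dots,P_M$ satisfy the conditions imposed on $f$ in (A1), and let them all be nonpositive at some $x^*\in B$. Suppose that $|P_i-P|\le\kappa$ and $|\nabla(P_i-P)|\le2\sqrt\kappa$ on $B$. For a constant $\chi=\chi(m,p)\in(0,1]$, the function*

$$g(x,s)=\chi\Big[P(x)+\sum_{i=1}^M\psi\big(q(s-s_i)\big)\big(P_i(x)-P(x)\big)\Big]\tag{4.1}$$

*defines a feasible problem satisfying (A1)–(A2). If $p=2$, its full gradient is 1-Lipschitz on $B\times\Omega$. Moreover, $g(x,s_i)=\chi P_i(x)$, and an evaluation in cube $i$ is determined by the values and gradients of $P$ and $P_i$ at $x$.*

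*Proof.* For each $s$, the bracket is a convex combination of $P$ and one $P_i$. This gives (A1), feasibility and the last assertion.

The derivatives of the sum of order $0,1,2$ in $s$ are bounded by $C\kappa$, $C\kappa q$ and $C\kappa q^2$. Hence its Hölder constant in (A2) is at most $C\kappa q^p\le C$. For $p=2$, the mixed derivative is at most $Cq\sqrt\kappa\le C$. It remains to choose $\chi$ small. $\square$

Two of the examples use the Moreau envelope $F^\circ(x)=\min_z\{F(z)+\frac12|z-x|^2\}$. If $F$ is convex and $L$-Lipschitz, then $F^\circ$ is convex and $L$-Lipschitz, and $F-L^2/2\le F^\circ\le F$. Its gradient is 1-Lipschitz and equals $x-z$, where the minimizer $z$ satisfies $|z-x|\le L$. The definition also gives the following property.

**(E)** If convex functions $F\ge F'$ agree at the minimizer defining $(F')^\circ(x)$, then their envelopes have the same value and gradient at $x$.

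We will choose convex, $\frac12$-Lipschitz functions $A\ge0$ and $A_i\le A+\kappa$ on $\mathbb R^n$ with $A_i(x^*)\le A(x^*)=0$, and set

$$P=A^\circ,\qquad P_i=(\max\{A,A_i\})^\circ.\tag{4.2}$$

Then $0\le P_i-P\le\kappa$ on $\mathbb R^n$. This difference has a 2-Lipschitz gradient, so $|\nabla(P_i-P)|^2\le4\kappa$. All these envelopes vanish at $x^*$ and are $\frac12$-Lipschitz. Thus Lemma 4.1 applies.

**Example 4.2 (one hidden constraint).** Let $n=1$ and $\kappa=4\varepsilon/\chi$. Choose $i\le M$ and $\sigma\in\{-1,1\}$ uniformly at random. Put $P_i(x)=\kappa(1-\sigma x)/2$, and let $P$ and all the other $P_{i'}$ vanish. The point $x^*=\sigma$ is feasible, and every $\varepsilon$-solution satisfies $\sigma x\ge\frac12$.

Fix the random seed of a method making $Q$ evaluations. When all answers are zero, it visits at most $Q$ cubes. If $i$ is not among them, its output is the same for both signs. Its success probability is therefore at most $Q/M+\frac12$. Hence $Q_{\rm ran}(\varepsilon)\ge M/6\asymp\varepsilon^{-a}$.

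**Example 4.3 (many hidden directions).** Suppose $a<1$. Put

$$\eta=\varepsilon/\chi,\qquad\kappa=6\eta,\qquad T=\Big\lfloor\frac1{6\sqrt{M\eta}}\Big\rfloor,\qquad\gamma=3\eta\sqrt{MT}.$$

Then $T\asymp\varepsilon^{-(1-a)/2}$ and $4\gamma^2\le\eta/T$.

Split $x$ into $MT$ blocks $x^{ik}\in\mathbb R^D$. Let $u_{ik}$ be independent uniformly distributed unit vectors, one in each block. Apply (4.2) to

$$A(x)=\Big[\gamma\max_{i,k}|x^{ik}|-3\eta\Big]_+,\qquad A_i(x)=\max_{1\le k\le T}\Big\{3\eta-\frac{k\eta}T-\gamma\langle u_{ik},x\rangle\Big\}.$$

These functions are $\gamma$-Lipschitz, and $A_i\le A+\kappa$. The unit vector $x^*=(MT)^{-1/2}\sum u_{ik}$ satisfies $A_i(x^*)\le A(x^*)=0$. The function $A$ does not depend on the hidden vectors.

Consider a method making fewer than $MT$ evaluations. Simulate it by answering its $k$th evaluation in cube $i$ with only the first $\min\{k,T\}$ pieces of $A_i$. In this simulation, any point $x$ chosen before $u_{ik}$ has been used is chosen independently of $u_{ik}$. For such a point, Chebyshev's inequality bounds the probability of $|\langle u_{ik},x\rangle|>\gamma$ by $1/(D\gamma^2)$. Take $D=\lceil10(MT)^2/\gamma^2\rceil$. With probability at least $9/10$, all these inner products are at most $\gamma$ in absolute value, including those of the output.

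On this event, consider the $k$th evaluation in cube $i$, with $k\le T$. Every $z$ within distance $\gamma$ of the evaluation point satisfies $|\langle u_{ik'},z\rangle|\le2\gamma$ for $k'\ge k$. Because $4\gamma^2\le\eta/T$, piece $k$ dominates all later pieces at $z$. By (E), the simulated answer is the true one. Thus the simulated and true runs coincide.

Some cube $i$ was visited fewer than $T$ times. At the output $\hat x$ we then have

$$P_i(\hat x)\ge2\eta-\gamma^2-\gamma^2/2>\eta,$$

so $g(\hat x,s_i)>\varepsilon$. The method fails with probability at least $9/10$ on this random problem. Hence $Q_{\rm ran}(\varepsilon)\ge MT\asymp\varepsilon^{-(1+a)/2}$.

**Example 4.4 (a chain that resists deterministic methods).** Let $T$ be the largest integer with $\chi/(32T^2)>\varepsilon$. Put

$$\kappa=\frac1{8T^2},\qquad\gamma=\kappa\sqrt T,\qquad n=T(M+1)+1.$$

We will choose orthonormal vectors $u_1,\dots,u_T$ and sets $\mathcal K_i\subset\{1,\dots,T\}$. Write $\xi_k=\langle u_k,x\rangle$ for $1\le k\le T$, and set $\xi_0=T^{-1/2}$ and $\xi_{T+1}=0$. Apply (4.2) to

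$$A(x)=\gamma\sum_{k=1}^{T+1}\big[[\xi_k]_+-\xi_{k-1}\big]_+,\qquad A_i(x)=\gamma\sum_{k\in\mathcal K_i}[\xi_{k-1}-\xi_k]_+.$$

These functions are convex and vanish at $x^*=T^{-1/2}\sum u_k$. Each coordinate occurs in at most two terms, so they are Lipschitz with constant $2\gamma\sqrt T=1/(4T)$.

The function $A_i$ charges decreases of the sequence $(\xi_k)$, and $A$ charges increases. The identity

$$\sum_{k=1}^T[\xi_{k-1}-\xi_k]_+=\sum_{k=1}^T[\xi_k-\xi_{k-1}]_++\xi_0-\xi_T$$

shows that $A_i\le A+\gamma\xi_0=A+\kappa$, as required.

Consider a deterministic method making at most $T\lfloor M/2\rfloor$ evaluations. Pad its run and divide it into $T$ rounds of $\lfloor M/2\rfloor$ evaluations. In round $k$, answer with $A$ and $A_i$ replaced by

$$\gamma\sum_{l<k}\big[[\xi_l]_+-\xi_{l-1}\big]_++\gamma[-\xi_{k-1}]_+\qquad\text{and}\qquad\gamma\sum_{l\in\mathcal K_i,\ l<k}[\xi_{l-1}-\xi_l]_+.\tag{4.3}$$

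After the round, put $k$ in $\mathcal K_i$ exactly when cube $i$ was not visited during that round. Choose $u_k$ orthogonal to the earlier vectors and to all evaluation points so far. Choose $u_T$ orthogonal to the output $\hat x$ as well.

These answers agree with the final problem. An evaluation point of round $k$ has $\xi_l=0$ for all $l\ge k$. So do the minimizers defining the envelopes built from (4.3), because those functions do not depend on these coordinates. The functions (4.3) are minorants of $A$ and $A_i$. They agree with $A$ and $A_i$ at such points whenever $k\notin\mathcal K_i$, which holds for every cube visited in the round. Thus (E) applies.

Each $k$ belongs to at least half of the sets $\mathcal K_i$, and $\xi_T=0$ at $\hat x$. Therefore

$$\frac1M\sum_iA_i(\hat x)\ge\frac\gamma2\sum_{k=1}^T[\xi_{k-1}-\xi_k]_+\ge\frac\kappa2.$$

Passing to the envelope loses at most $1/(32T^2)=\kappa/4$. So some $i$ has $g(\hat x,s_i)\ge\chi\kappa/4>\varepsilon$. Hence $Q_{\rm det}(\varepsilon)>T\lfloor M/2\rfloor\asymp\varepsilon^{-a-1/2}$.

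Combining the three examples with Theorem 3.5 and Proposition 3.6 proves (1.2).

**Theorem 4.5.** *Fix $m\ge1$ and $p\in(0,2]$, and let $a=m/p$ and $b=\max\{a,(1+a)/2\}$. For feasible problems (1.1) satisfying (A1)–(A2), with $n$ unrestricted, and for all sufficiently small $\varepsilon$,*

$$C^{-1}\varepsilon^{-a-1/2}\le Q_{\rm det}(\varepsilon)\le C\varepsilon^{-a-1/2}\log(1/\varepsilon),$$

$$C^{-1}\varepsilon^{-b}\le Q_{\rm ran}(\varepsilon)\le C\varepsilon^{-b}\log^{7+2b}(1/\varepsilon).$$

*For $p=2$, the same bounds hold for the subclass in which the full gradient of $g$ is 1-Lipschitz on $B\times\Omega$.*

## References

[1] R. Hettich and K. O. Kortanek, "Semi-infinite programming: theory, methods, and applications," *SIAM Review*, vol. 35, pp. 380–429, 1993.

[2] G. Still, "Discretization in semi-infinite programming: the rate of convergence," *Mathematical Programming*, vol. 91, pp. 53–69, 2001.

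[3] Q. Liu and C. Wang, "An augmented Lagrangian algorithm for solving semiinfinite programming," *Journal of Applied Mathematics*, 2012.

[4] Y. Yao, Q. Lin, and T. Yang, "Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization," arXiv:2310.10993, 2023.

[5] B. Wei, W. B. Haskell, and S. Zhao, "Corporative stochastic approximation with random constraint sampling for semi-infinite programming," arXiv:1812.09017, 2018.

[6] A. Oustry and M. Cerulli, "Convex semi-infinite programming algorithms with inexact separation oracles," arXiv:2307.14181, 2023.

[7] Y. Nesterov, *Lectures on Convex Optimization*, 2nd edition, Section 2.3, Springer, 2018.

[8] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Mathematical Programming*, vol. 149, pp. 1–45, 2015.

[9] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Thinking inside the ball: near-optimal minimization of the maximal loss," in *Conference on Learning Theory*, 2021, arXiv:2105.01778.

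[10] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "Stochastic bias-reduced gradient methods," in *Advances in Neural Information Processing Systems*, 2021, arXiv:2106.09481.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

[12] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Mathematical Programming*, vol. 60, pp. 1–19, 1993.

[13] R. Polyak, "Modified barrier functions (theory and methods)," *Mathematical Programming*, vol. 54, pp. 177–222, 1992.

[14] N. Doikov and Y. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM Journal on Optimization*, vol. 30, pp. 3146–3169, 2020.

[15] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

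[16] S. Shalev-Shwartz and Y. Wexler, "Minimizing the maximal loss: how and why," in *International Conference on Machine Learning*, 2016.

[17] S. Heinrich, "Monte Carlo complexity of global solution of integral equations," *Journal of Complexity*, vol. 14, pp. 151–175, 1998.

[18] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *Journal of Machine Learning Research*, vol. 14, pp. 567–599, 2013.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

[21] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *Journal of Machine Learning Research*, vol. 21, 2020.
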